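# Convergence of a proximal heavy ball line-search algorithm with intermittent parameter bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal heavy ball method Phila is known to converge on Kurdyka–Łojasiewicz (KL) problems when its parameters stay in compact sets at every iteration. We show that these bounds are needed only intermittently. We assume a convex nonsmooth term, a smooth term with locally Lipschitz gradient, and bounded iterates. Let $N_j$ be the gaps between the iterations where the bounds hold. Elsewhere the steplength, metric, tolerance and inertial parameter (of either sign) are arbitrary. For a KL objective, the iterates have finite length and converge to a stationary point if the averages of $q^{N_j}$ are bounded for every $q>1$. The condition $N_j=o(\log j)$ suffices under a KL exponent in $(1/2,1)$, and $N_j=o(j)$ suffices under the exponent $1/2$. Each condition is also necessary for its class of problems. For smooth KL problems with exact steps, and with steplengths and metrics in compact sets, bounded iterates have finite length for every choice of inertial parameters $\beta_k\ge0$. Their limit is stationary if $\sum_k(1+\beta_k)^{-1}=\infty$, and this growth condition is sharp.

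**Keywords** Forward-backward methods · Inertial methods · Line-search · Spacer steps · Kurdyka–Łojasiewicz inequality

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)\equiv f_0(x)+f_1(x),\tag{1}$$

where $f_0$ is smooth, possibly nonconvex, and $f_1$ is convex, possibly nonsmooth.

Heavy ball methods for (1) add a multiple of the last displacement to a forward–backward step [14, 15]. Bonettini, Prato and Rebegoldi [7] combined this idea with a line-search in the algorithm Phila, whose basic iteration is

$$\tilde y^{(k)}\approx\operatorname{prox}^{D_k}_{\alpha_kf_1}\big(x^{(k)}-\alpha_kD_k^{-1}\nabla f_0(x^{(k)})+\beta_k(x^{(k)}-x^{(k-1)})\big),\qquad x^{(k+1)}=x^{(k)}+\lambda_k(\tilde y^{(k)}-x^{(k)}).$$

Their main result [7, Theorem 13] states that bounded iterates converge to a stationary point. It assumes that $\nabla f_0$ is Lipschitz, $f$ is bounded below, and $f(x)+\rho^2/2$ is a KL function of $(x,\rho)$. It also requires $\alpha_k,\beta_k,D_k$ to stay in compact sets and the proximal tolerance to be fixed. For this reason the Barzilai–Borwein and Conjugate Gradient formulae used in [7] are truncated at every iteration.

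**Contribution.** We determine how often such a truncation is needed. Call an iteration *safeguarded* if its parameters obey the bounds of [7], and let $N_1,N_2,\dots$ be the gaps between safeguarded iterations. We assume bounded iterates and a locally Lipschitz gradient. Theorem 6 proves finite length and convergence to a stationary point in the following cases.

| Property of $f$ | Condition on the gaps |
|---|---|
| KL function | $\sup_m\frac1m\sum_{j\le m}q^{N_j}<\infty$ for every $q>1$ |
| KL exponent $\theta\in(1/2,1)$, or semi-algebraic | $N_j=o(\log j)$ |
| KL exponent $1/2$ | $N_j=o(j)$ |

The theorem of [7] is the case $N_j\equiv1$. In the last two rows the safeguarded iterations may have density zero. Theorem 14 shows that, with all other iterations unrestricted, each condition is necessary for its class.

The difficulty is that an unsafeguarded iteration can make a long step while the merit function barely decreases. We control these steps backwards in time, starting from the next safeguarded iteration.

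Our second result concerns $f_1=0$ with exact steps, and with $\alpha_k,D_k$ in compact sets. Under the KL property, bounded iterates then have finite length for *every* sequence $\beta_k\ge0$. The limit is stationary when $\sum_k(1+\beta_k)^{-1}=\infty$ (Theorem 11). We also show that this growth condition is sharp, and that the finite length statement fails for $f_1=\|\cdot\|_1$.

**Related work.** The abstract KL theorems in [3, 4, 6, 8, 13] impose a sufficient decrease and a relative error condition at every iteration. Those in [8, 13] let the constants vary, but keep the decrease constant away from zero. The framework of [17] works along a subsequence, and takes a bound on the intermediate displacements as a hypothesis. The block extension of Phila in [16] keeps the compact parameter ranges.

Local Lipschitz continuity is already known to suffice for proximal gradient methods [10], for a momentum method with constant parameters [11], and for proximal quasi-Newton methods with bounded matrices [19]. We claim no novelty for that relaxation by itself. Restarted momentum is studied under the KL property in [21], with prescribed parameters between restarts.

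The closest idea to ours is the classical spacer step theorem [12, 20]. It allows arbitrary non-increasing steps between well-behaved ones, and gives stationarity of limit points along the latter. It does not give convergence of the sequence. The usefulness of nonnegative conjugacy parameters was shown by Gilbert and Nocedal [9], in a subsequential analysis with descent directions. To our knowledge, the gap conditions above and the finite length theorem for unbounded inertia are new.

**Paper organization.** Section 2 recalls the KL property and Sect. 3 describes the algorithm. The convergence theorems are proved in Sect. 4 and their sharpness in Sect. 5. Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

For a symmetric positive definite matrix $D$ we write $\|x\|_D^2=\langle x,Dx\rangle$. The set $\mathcal M_\mu$, $\mu\ge1$, consists of the symmetric matrices with spectrum in $[1/\mu,\mu]$. We put $t^+=\max\{t,0\}$. The letters $c,C$ denote positive constants which may change from line to line and do not depend on the iteration.

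### 2.2 Subdifferential calculus and KL functions

We denote by $\partial f$ the limiting subdifferential, and call $x$ stationary if $0\in\partial f(x)$. For problem (1) we have $\partial f=\nabla f_0+\partial f_1$ [18, Exercise 8.8]. If $y_i\to y$, $f(y_i)\to f(y)$, $v_i\in\partial f(y_i)$ and $v_i\to v$, then $v\in\partial f(y)$.

**Definition 1** A proper, lower semicontinuous function $f$ has the KL property at $\bar x\in\operatorname{dom}\partial f$ if

$$\xi'(f(x)-f(\bar x))\operatorname{dist}(0,\partial f(x))\ge1\tag{2}$$

for all $x$ near $\bar x$ with $f(\bar x)<f(x)<f(\bar x)+\nu$. Here $\nu>0$, and $\xi:[0,\nu)\to[0,\infty)$ is continuous and concave, vanishes at $0$, and is $C^1$ with $\xi'>0$ on $(0,\nu)$. If $\xi(t)=ct^{1-\theta}$ can be used, then $f$ has exponent $\theta\in[0,1)$ at $\bar x$. We call $f$ a KL function (with exponent $\theta$) if this holds at every point of $\operatorname{dom}\partial f$.

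At nonstationary points the property holds with any exponent. A lower semicontinuous semi-algebraic function has an exponent at each point of $\operatorname{dom}\partial f$ [2].

**Lemma 2** [4, Lemma 6] *Let $f$ be constant on a compact set $\Omega$ and have the KL property at each of its points. Then there are $\varepsilon,\nu>0$ and a single function $\xi$ such that (2) holds for all $\bar x\in\Omega$ and all $x$ with $\operatorname{dist}(x,\Omega)<\varepsilon$ and $f(\bar x)<f(x)<f(\bar x)+\nu$.*

If $f$ has an exponent at each point of $\Omega$, a finite covering shows that we may take $\xi(t)=ct^{1-\theta}$, with $\theta$ the largest of finitely many of these exponents.

## 3 The algorithm

For $\gamma>0$, the merit function is $\Phi(y,x)=f(y)+\frac\gamma2\|y-x\|^2$. We set

$$g^{(k)}=\nabla f_0(x^{(k)}),\quad s^{(k)}=x^{(k)}-x^{(k-1)},\quad \ell_k=\|s^{(k)}\|,\quad \Phi_k=\Phi(x^{(k)},x^{(k-1)}),\quad e_k=\Phi_k-\Phi_{k+1}.$$

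The exact inertial proximal-gradient point $\hat y^{(k)}$ is the minimizer of

$$h^{(k)}(y)=\Big\langle g^{(k)}-\frac{\beta_k}{\alpha_k}D_ks^{(k)},\,y-x^{(k)}\Big\rangle+\frac1{2\alpha_k}\|y-x^{(k)}\|^2_{D_k}+f_1(y)-f_1(x^{(k)}).$$

Algorithm 1 is the method of [7] with the restrictions on the parameters removed from its first step.

---

**Algorithm 1** Phila with unrestricted parameters

INPUT: $x^{(0)}\in\operatorname{dom}f_1$, $\delta,\sigma\in(0,1)$, $\gamma>0$. SET $x^{(-1)}=x^{(0)}$.

FOR $k=0,1,\dots$

STEP 1. Choose $\alpha_k>0$, $\beta_k\in\mathbb R$, $\tau_k\ge0$ and a symmetric positive definite $D_k$.

STEP 2. Find $\tilde y^{(k)}$ with $h^{(k)}(\tilde y^{(k)})-h^{(k)}(\hat y^{(k)})\le-\frac{\tau_k}2h^{(k)}(\tilde y^{(k)})$.

STEP 3. Set $\Delta_k=h^{(k)}(\tilde y^{(k)})$ and $d^{(k)}=\tilde y^{(k)}-x^{(k)}$.

STEP 4. Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ such that
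$$\min\{\Phi(x^{(k)}+\lambda d^{(k)},x^{(k)}),\ \Phi(\tilde y^{(k)},x^{(k)})\}\le\Phi_k+\sigma\lambda\Delta_k.$$

STEP 5. Let $x^{(k+1)}$ be whichever of $\tilde y^{(k)}$ and $x^{(k)}+\lambda_kd^{(k)}$ has the smaller value of $\Phi(\cdot,x^{(k)})$, taking $\tilde y^{(k)}$ in a tie.

END

---

Since $h^{(k)}(x^{(k)})=0$, STEP 2 gives $(1+\tau_k/2)\Delta_k\le h^{(k)}(\hat y^{(k)})\le0$. Therefore

$$e_k\ge\sigma\lambda_k|\Delta_k|,\qquad \ell_{k+1}\in\{\lambda_k\|d^{(k)}\|,\ \|d^{(k)}\|\}.\tag{3}$$

**Definition 3** Fix $0<\alpha_{\min}\le\alpha_{\max}$, $\beta_{\max}>0$, $\mu\ge1$ and $\tau\ge0$. Let $\mathcal S=\{0=k_0<k_1<k_2<\cdots\}$. A run of Algorithm 1 is *safeguarded on $\mathcal S$* if

$$\alpha_k\in[\alpha_{\min},\alpha_{\max}],\quad\beta_k\in[0,\beta_{\max}],\quad D_k\in\mathcal M_\mu,\quad\tau_k\le\tau\qquad\text{for all }k\in\mathcal S.$$

The other iterations are called *free*. The gaps of $\mathcal S$ are $N_j=k_j-k_{j-1}$, $j\ge1$.

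**Remark 4** The algorithm of [7] corresponds to $\mathcal S=\mathbb N$ and $\tau_k\equiv\tau$. A free iteration can use an untruncated Conjugate Gradient parameter, any positive Barzilai–Borwein steplength and any positive definite quasi-Newton matrix. Since $\tau_k$ is arbitrary, it can also accept any $\tilde y^{(k)}$ with $h^{(k)}(\tilde y^{(k)})<0$.

## 4 Convergence analysis

The following assumptions are in force throughout.

- **[A1]** $f_1$ is proper, lower semicontinuous and convex.
- **[A2]** $f_0:\mathbb R^n\to\mathbb R$ is $C^1$ on an open set containing $\overline{\operatorname{dom}f_1}$.
- **[A3]** $\nabla f_0$ is Lipschitz continuous on bounded subsets of $\operatorname{dom}f_1$.

The first lemma repeats computations from [5, 7], keeping track of the parameters.

**Lemma 5** *Let $m_k$ be the least eigenvalue of $D_k/\alpha_k$, and let $L>0$ be a Lipschitz constant of $\nabla f_0$ on the segment $[x^{(k)},\tilde y^{(k)}]$. Then*

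$$\|\hat y^{(k)}-x^{(k)}\|^2\le\frac{2+\tau_k}{m_k}|\Delta_k|,\qquad\|d^{(k)}\|^2\le\frac{4(2+\tau_k)}{m_k}|\Delta_k|,\tag{4}$$

*and, for $\lambda\in(0,1]$,*

$$\Phi(x^{(k)}+\lambda d^{(k)},x^{(k)})\le f(x^{(k)})+\lambda\Delta_k+\lambda\frac{\beta_k}{\alpha_k}\langle D_ks^{(k)},d^{(k)}\rangle+\frac{L+\gamma}2\lambda^2\|d^{(k)}\|^2.\tag{5}$$

*STEP 4 is well defined, and $\lambda_k\ge\min\{1,\delta(1-\sigma)/\Gamma_k\}$, where*

$$\Gamma_k=\frac{2(2+\tau_k)}{m_k}\Big(L+\gamma+\frac{\beta_k^2\|D_k\|^2}{\gamma\alpha_k^2}\Big).$$

*Proof* Strong convexity gives $\frac{m_k}2\|y-\hat y^{(k)}\|^2\le h^{(k)}(y)-h^{(k)}(\hat y^{(k)})$. For $y=x^{(k)}$ and for $y=\tilde y^{(k)}$ the right-hand side is at most $(1+\tau_k/2)|\Delta_k|$. This proves (4).

Inequality (5) follows from the Descent Lemma and the convexity of $f_1$. By Young's inequality, its third term is at most
$$\frac\gamma2\ell_k^2+\lambda^2\frac{\beta_k^2\|D_k\|^2}{2\gamma\alpha_k^2}\|d^{(k)}\|^2.$$
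By (4), the right-hand side of (5) is then at most $\Phi_k+\lambda(1-\Gamma_k\lambda)\Delta_k$. Hence every $\lambda\le\min\{1,(1-\sigma)/\Gamma_k\}$ passes the test. □

### 4.1 Intermittent safeguards

We consider three conditions on the gaps, each weaker than the preceding one.

- **[G1]** $\displaystyle\sup_{m\ge1}\frac1m\sum_{j=1}^mq^{N_j}<\infty$ for every $q>1$.
- **[G2]** $N_j=o(\log j)$.
- **[G3]** $N_j=o(j)$.

Bounded gaps satisfy all three. Our main result is the following.

**Theorem 6** *Assume [A1]–[A3], and let $\{x^{(k)}\}$ be a bounded run of Algorithm 1 safeguarded on $\mathcal S$. Suppose that one of the following holds:*

*(i) $f$ is a KL function and [G1] holds;*

*(ii) $f$ is a KL function with exponent $\theta\in(1/2,1)$ and [G2] holds;*

*(iii) $f$ is a KL function with exponent $1/2$ and [G3] holds.*

*Then $\sum_k\|x^{(k+1)}-x^{(k)}\|<\infty$, the iterates converge to a stationary point $x^*$, and $f(x^{(k)})\to f(x^*)$.*

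*In case (ii),*
$$\|x^{(k)}-x^*\|=O\big(k^{\varepsilon-\frac{1-\theta}{2\theta-1}}\big)\quad\text{for every }\varepsilon>0,$$
*and $\varepsilon=0$ is allowed if the gaps are bounded. In case (iii), there is $\varrho\in(0,1)$ such that $\|x^{(k)}-x^*\|\le C\varrho^j$ for all $k\ge k_j$.*

**Remark 7** If $f(x)+\rho^2/2$ is a KL function, so is $f$, as one sees by taking $\rho=0$. Thus case (i) contains [7, Theorem 13].

The proof uses the KL property only on a compact set where $f$ is constant. By the comment after Lemma 2, the conclusions of case (ii) therefore hold, for some $\theta$, whenever $f$ is semi-algebraic and [G2] holds.

At a free iteration the proof uses only $\Phi_{k+1}\le\Phi_k$. Any update with this property may be used there.

We prepare the proof with three propositions, which concern a bounded run safeguarded on $\mathcal S$.

The function $f_1$ has an affine minorant, and $f_1(x^{(k)})\le\Phi_0-f_0(x^{(k)})$ is bounded above. Hence, for $k\in\mathcal S$, the inequality $h^{(k)}(y)\le0$ implies $\|y-x^{(k)}\|^2\le C(1+\|y-x^{(k)}\|)$. So there is a compact convex set $\mathcal K\subset\overline{\operatorname{dom}f_1}$ containing all the iterates, as well as $\hat y^{(k)}$ and $\tilde y^{(k)}$ for $k\in\mathcal S$.

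Let $L>0$ be a Lipschitz constant of $\nabla f_0$ on $\mathcal K$. By convexity of $f_1$,

$$f(x)\ge f(y)+\langle v,x-y\rangle-\frac L2\|x-y\|^2\qquad\text{for }x,y\in\mathcal K,\ v\in\partial f(y).\tag{6}$$

Since $f$ is bounded below on $\mathcal K$, the sequence $\Phi_k$ decreases to a finite limit $\Phi^*$. We set

$$a_j=\Phi_{k_j+1}-\Phi^*,\qquad E_j=a_{j-1}-a_j,\qquad\Lambda_j=\sum_{i=k_{j-1}+1}^{k_j}\ell_i .$$

Thus $\Lambda_j$ is the length of the path from $x^{(k_{j-1})}$ to $x^{(k_j)}$, and $e_{k_j}\le E_j\to0$.

**Proposition 8** *For every $k\in\mathcal S$ there is $v^{(k)}\in\partial f(\hat y^{(k)})$ such that*

$$\ell_k^2+\|\hat y^{(k)}-x^{(k)}\|^2+\|v^{(k)}\|^2+|\Phi_k-f(\hat y^{(k)})|\le Ce_k.\tag{7}$$

*Proof* By Lemma 5, $\lambda_k$ is bounded away from zero on $\mathcal S$. Then (3) and (4) give

$$|\Delta_k|+\|d^{(k)}\|^2+\|\hat y^{(k)}-x^{(k)}\|^2\le Ce_k.$$

Apply (5) with the value $\lambda\in\{\lambda_k,1\}$ that produces $x^{(k+1)}$. We obtain

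$$\frac\gamma2\ell_k^2=e_k+\Phi_{k+1}-f(x^{(k)})\le e_k+C\ell_k\|d^{(k)}\|+C\|d^{(k)}\|^2,$$

and hence $\ell_k^2\le Ce_k$.

Write $p=\hat y^{(k)}-x^{(k)}$. The optimality of $\hat y^{(k)}$ shows that

$$v^{(k)}=\nabla f_0(\hat y^{(k)})-g^{(k)}+\frac1{\alpha_k}D_k(\beta_ks^{(k)}-p)\in\partial f(\hat y^{(k)}),$$

and $\|v^{(k)}\|\le C(\ell_k+\|p\|)$. Finally,

$$f(\hat y^{(k)})-\Phi_k=h^{(k)}(\hat y^{(k)})+\frac{\beta_k}{\alpha_k}\langle D_ks^{(k)},p\rangle-\frac{\|p\|^2_{D_k}}{2\alpha_k}+\big[f_0(\hat y^{(k)})-f_0(x^{(k)})-\langle g^{(k)},p\rangle\big]-\frac\gamma2\ell_k^2.$$

Each of the five terms on the right is at most $Ce_k$ in absolute value. □

The next estimate takes the place of the sufficient decrease condition at the free iterations.

**Proposition 9** *With $q_0=1+\sqrt{(L+1)/\gamma}$, we have $\Lambda_j\le Cq_0^{N_j}\sqrt{E_j}$ for all $j\ge1$.*

*Proof* Let $y=\hat y^{(k_j)}$ and $v=v^{(k_j)}$, and take $k_{j-1}<i\le k_j$. Monotonicity and (7) give

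$$\Phi_i\le\Phi_{k_j}+E_j\le f(y)+CE_j.$$

On the other hand, (6) gives

$$f(x^{(i)})\ge f(y)-\frac12\|v\|^2-\frac{L+1}2\|x^{(i)}-y\|^2.$$

We subtract, and use $\Phi_i-f(x^{(i)})=\frac\gamma2\ell_i^2$ and $\|v\|^2\le CE_j$. This yields

$$\ell_i\le C\sqrt{E_j}+(q_0-1)\|x^{(i)}-y\|.$$

For $k_{j-1}\le i\le k_j$ put $Z_i=\|x^{(k_j)}-y\|+\sum_{m=i+1}^{k_j}\ell_m$, so that $\|x^{(i)}-y\|\le Z_i$. Then

$$Z_{i-1}=Z_i+\ell_i\le q_0Z_i+C\sqrt{E_j},\qquad Z_{k_j}\le C\sqrt{E_j}.$$

Iterating $N_j$ times gives $\Lambda_j\le Z_{k_{j-1}}\le Cq_0^{N_j}\sqrt{E_j}$. □

**Proposition 10** *Let $\Omega$ be the set of limit points of $\{x^{(k_j)}\}$. Every point of $\Omega$ is stationary, and $f=\Phi^*$ on $\Omega$. If $f$ has the KL property on $\Omega$ and $\xi$ is given by Lemma 2, then for all large $j$ with $a_j>0$,*

$$E_j\ge c\min\{a_j,\ \xi'(a_j/2)^{-2}\}.\tag{8}$$

*Proof* By (7), $\hat y^{(k_j)}-x^{(k_j)}\to0$, $v^{(k_j)}\to0$ and $f(\hat y^{(k_j)})\to\Phi^*$. Let $\bar x\in\Omega$. Lower semicontinuity gives $f(\bar x)\le\Phi^*$. Applying (6) with $x=\bar x$ and $y=\hat y^{(k_j)}$ along a subsequence gives the reverse inequality. It follows that $0\in\partial f(\bar x)$.

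Again by (7), $a_j\le f(\hat y^{(k_j)})-\Phi^*+CE_j$. If $CE_j\ge a_j/2$, then (8) holds. Otherwise $f(\hat y^{(k_j)})-\Phi^*>a_j/2$. For large $j$, Lemma 2 and the concavity of $\xi$ then give

$$1\le\xi'(a_j/2)\|v^{(k_j)}\|\le C\xi'(a_j/2)\sqrt{E_j}.\qquad\square$$

*Proof of Theorem 6* It suffices to prove $\sum_j\Lambda_j<\infty$ and the rates. Indeed, the limit $x^*$ then belongs to $\Omega$, so it is stationary, and $f(x^{(k)})=\Phi_k-\frac\gamma2\ell_k^2\to\Phi^*=f(x^*)$.

If some $a_j$ vanishes, Proposition 9 shows that the sequence is eventually constant. We therefore assume $a_j>0$ for all $j$.

Choose $m_0$ with $2^{-m_0}<\nu$. Choose $j_0$ such that $a_{j_0}\le2^{-m_0}$ and (8) holds for $j\ge j_0$. For $m\ge m_0$ define

$$J_m=\{j\ge j_0:2^{-m-1}<a_j\le2^{-m}\},\qquad n_m=|J_m|,\qquad T_m=j_0+\sum_{i=m_0}^mn_i.$$

Each $J_m$ is a set of consecutive integers, and its elements satisfy $j+1\le T_m$. The sum of $E_j$ over all elements of $J_m$ but the first is at most $2^{-m}$. Hence (8) gives

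$$n_m\le C\big(1+2^{-m}\xi'(2^{-m-2})^2\big).\tag{9}$$

(i) Concavity gives $t\,\xi'(2t)\le\xi(2t)-\xi(t)$, so $\sum_m2^{-m}\xi'(2^{-m-2})<\infty$. By (9), $\sum_m\sqrt{2^{-m}n_m}<\infty$. Consequently,

$$\sum_m\sqrt{2^{-m}T_m}\le C+\sum_i\sqrt{n_i}\sum_{m\ge i}2^{-m/2}<\infty.$$

Moreover, $\sum_{j\in J_m}E_{j+1}\le2^{-m}$. Proposition 9, the Cauchy–Schwarz inequality and [G1] with $q=q_0^2$ give

$$\sum_{j\in J_m}\Lambda_{j+1}\le C\Big(\sum_{j=1}^{T_m}q_0^{2N_j}\Big)^{1/2}2^{-m/2}\le C\sqrt{2^{-m}T_m}.$$

Summing over $m$ proves finite length.

(ii) Now $\xi(t)=ct^{1-\theta}$, and (9) yields $T_m\le C2^{m(2\theta-1)}$. For $j\in J_m$ we have $j\le T_m$ and $a_j\le2^{-m}$. This gives the rate $a_j\le Cj^{-1/(2\theta-1)}$, familiar from [1].

By [G2], $q_0^{N_j}=O(j^\varepsilon)$ for every $\varepsilon>0$. Thus

$$\sum_{i=j+1}^{2j}\Lambda_i\le Cj^\varepsilon\sqrt{j\,a_j}\le Cj^{\varepsilon-\frac{1-\theta}{2\theta-1}}.$$

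For small $\varepsilon$, we sum this estimate over $j,2j,4j,\dots$ and obtain the same bound for $\sum_{i>j}\Lambda_i$.

If $k_j\le k<k_{j+1}$, this tail bounds $\|x^{(k)}-x^*\|$, and $k=O(j\log j)$. The stated rate follows because $\varepsilon$ is arbitrary. For bounded gaps we can take $\varepsilon=0$, and $k=O(j)$.

(iii) Here (8) reads $a_{j-1}-a_j\ge ca_j$, so $a_j\le C(1+c)^{-j}$. By Proposition 9 and [G3],

$$\Lambda_j\le Cq_0^{N_j}(1+c)^{-j/2}\le C\varrho^j$$

for any fixed $\varrho\in((1+c)^{-1/2},1)$. Summing the tail completes the proof. □

### 4.2 Unbounded inertial parameters in the smooth case

For smooth problems with exact steps, finite length needs no upper bound on $\beta_k$ at any iteration.

**Theorem 11** *Let $f_1=0$, and let $f=f_0$ be a KL function with locally Lipschitz gradient. Consider a bounded run of Algorithm 1 with*

$$\tau_k=0,\qquad\alpha_k\in[\alpha_{\min},\alpha_{\max}],\qquad D_k\in\mathcal M_\mu,\qquad\beta_k\ge0\qquad\text{for all }k.$$

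*Then $\sum_k\|x^{(k+1)}-x^{(k)}\|<\infty$. If $\sum_k(1+\beta_k)^{-1}=\infty$, the limit of the iterates is stationary.*

The last condition holds, for instance, if $\beta_k=O(k\log k)$. It also holds if $\beta_k$ is truncated at a fixed level infinitely often, however rarely.

The spectrum of $P_k=\alpha_kD_k^{-1}$ lies in $[1/\kappa,\kappa]$ for some fixed $\kappa\ge1$, and

$$d^{(k)}=-P_kg^{(k)}+\beta_ks^{(k)},\qquad\Delta_k=-\tfrac12\langle d^{(k)},P_k^{-1}d^{(k)}\rangle.$$

Put $G_k=\|g^{(k)}\|$ and $t_k=\lambda_k\|d^{(k)}\|$. By (3),

$$t_k^2\le t_k\|d^{(k)}\|\le Ce_k.\tag{10}$$

As before, $\Phi_k$ decreases to a finite limit $\Phi^*$, so $t_k\to0$. We can therefore fix a Lipschitz constant $L>0$ of $\nabla f$ on a ball containing all the iterates and all the points $x^{(k)}+\lambda_kd^{(k)}/\delta$.

Let $u^{(k)}=s^{(k)}/\ell_k$, with $u^{(k)}=0$ if $\ell_k=0$. Define

$$\pi_k=\langle g^{(k)},u^{(k)}\rangle^+,\qquad\epsilon=\frac1{2\kappa^2}.$$

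The next proposition shows that inertia can cancel the gradient only if the previous step points uphill.

**Proposition 12** *If $\pi_k\le\epsilon G_k$, then $G_k\le3\kappa\|d^{(k)}\|$ and $\langle g^{(k)},u^{(k+1)}\rangle\le\pi_k$.*

*Proof* We may assume $G_k>0$. Since $\beta_k\ge0$ and $\beta_k\ell_k\le\|d^{(k)}\|+\kappa G_k$,

$$\langle g^{(k)},d^{(k)}\rangle\le-\frac{G_k^2}\kappa+\beta_k\ell_k\pi_k\le\pi_k\|d^{(k)}\|-\frac{G_k^2}{2\kappa}.$$

The left-hand side is at least $-G_k\|d^{(k)}\|$, and $\pi_k\le G_k/2$. This gives the first claim. In particular $d^{(k)}\neq0$, and dividing by $\|d^{(k)}\|$ gives the second. □

**Proposition 13** *There is $b>0$ such that $V_k=\Phi_k-\Phi^*+b\,\ell_{k-1}^2$ satisfies*

$$V_k-V_{k+1}\ge c\,(e_k+\ell_k^2+\ell_{k-1}^2)\qquad\text{for all }k\ge1.\tag{11}$$

*Proof* We first show that

$$\ell_k^2\le C(e_k+G_kt_k).\tag{12}$$

If $\lambda_k=1$, the Descent Lemma gives

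$$\frac\gamma2\ell_k^2=e_k+\Phi_{k+1}-f(x^{(k)})\le e_k+G_kt_k+\frac{L+\gamma}2t_k^2.$$

If $\lambda_k<1$, the value $\lambda_k/\delta$ was rejected, so

$$\frac\gamma2\ell_k^2<\frac{G_kt_k}\delta+\frac{L+\gamma}{2\delta^2}t_k^2+\frac{\sigma\kappa}{2\delta}t_k\|d^{(k)}\|.$$

In both cases (12) follows from (10).

Let $R=(2\gamma+L/2)/\epsilon$. We distinguish three cases.

- If $\pi_k\le\epsilon G_k$, then Proposition 12 and (10) give $G_kt_k\le Ce_k$. Hence $\ell_k^2\le Ce_k$.
- If $G_k\le R\ell_k$, then (12), (10) and Young's inequality give $\ell_k^2\le Ce_k$.
- If neither holds, the Descent Lemma and $\Phi_k\le\Phi_{k-1}$ give
$$2\gamma\ell_k^2\le\langle g^{(k)},s^{(k)}\rangle-\frac L2\ell_k^2\le f(x^{(k)})-f(x^{(k-1)})\le\frac\gamma2\ell_{k-1}^2.$$

Thus $\ell_k^2\le\frac14\ell_{k-1}^2+C_0e_k$ for some constant $C_0>0$. With $b=1/(4C_0)$ we obtain

$$V_k-V_{k+1}=e_k+b\ell_{k-1}^2-b\ell_k^2\ge\frac12e_k+b\ell_k^2+\frac b2\ell_{k-1}^2.\qquad\square$$

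*Proof of Theorem 11* By (11), $\ell_k\to0$, $V_k$ decreases to $0$, and $f(x^{(k)})\to\Phi^*$. So $f=\Phi^*$ on the compact set of limit points. Let $\xi$ be given by Lemma 2 for this set. If some $V_k$ vanishes, the sequence is eventually constant. For the proof of finite length we may therefore assume $V_k>0$.

For large $k$ there are two possibilities. Either $f(x^{(k)})-\Phi^*\ge V_k/2$, and then $\xi'(V_k/2)G_k\ge1$, or $\ell_k+\ell_{k-1}\ge c\sqrt{V_k}$. Hence, for a suitable $C$, the concave function $\zeta(t)=2\xi(t/2)+C\sqrt t$ satisfies

$$\zeta'(V_k)\,(G_k+\ell_k+\ell_{k-1})\ge1.\tag{13}$$

Set $M=\max\{3\kappa,4L/\epsilon\}$. Call $k$ *exceptional* if all three of the following hold:

$$\text{(a) }\pi_k>\epsilon G_k,\qquad\text{(b) }\langle g^{(k)},u^{(k+1)}\rangle\le\tfrac\epsilon2G_k,\qquad\text{(c) }G_k>M\ell_{k+1}.$$

*The non-exceptional steps have finite total length.* Let $k\ge1$ be non-exceptional.

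- If (c) fails, then $G_k\ell_{k+1}\le M\ell_{k+1}^2$.
- If (c) holds and (a) fails, Proposition 12 gives $\|d^{(k)}\|\ge G_k/(3\kappa)>\ell_{k+1}$. By (3), $\ell_{k+1}=t_k$. Hence $G_k\ell_{k+1}\le3\kappa t_k\|d^{(k)}\|\le Ce_k$.
- If (b) fails, then
$$\frac\epsilon2G_k\ell_{k+1}\le f(x^{(k+1)})-f(x^{(k)})+\frac L2\ell_{k+1}^2\le\frac\gamma2\ell_k^2+\frac L2\ell_{k+1}^2.$$

In every case, (11) yields $\ell_{k+1}(G_k+\ell_k+\ell_{k-1})\le C(V_k-V_{k+2})$. For large $k$, (13) and concavity then give

$$\ell_{k+1}\le C\zeta'(V_k)(V_k-V_{k+2})\le C\big(\zeta(V_k)-\zeta(V_{k+2})\big).$$

The right-hand side is summable.

*The exceptional steps have no greater total length.* Let $W_k=\min\{\pi_k,\epsilon G_k\}$, so that $W_k\ge0$ and $W_0=0$. Lipschitz continuity gives

$$W_{k+1}\le\min\{\langle g^{(k)},u^{(k+1)}\rangle^+,\ \epsilon G_k\}+L\ell_{k+1}.$$

The minimum on the right is always at most $W_k$. This is clear if (a) holds, and follows from Proposition 12 otherwise. If $k$ is exceptional, the minimum is at most

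$$\frac\epsilon2G_k=W_k-\frac\epsilon2G_k\le W_k-2L\ell_{k+1}.$$

Thus $W_{k+1}\le W_k-L\ell_{k+1}$ for exceptional $k$, and $W_{k+1}\le W_k+L\ell_{k+1}$ for all other $k$. Summing and using $W_k\ge0$ proves the claim. Hence $\sum_k\ell_k<\infty$.

*Stationarity.* Let $x^*$ be the limit. Suppose that $\sum_k(1+\beta_k)^{-1}=\infty$ and $\nabla f(x^*)\ne0$. Since $\sum_k\ell_k<\infty$, there is a subsequence along which $\beta_k\ell_k\to0$.

Along this subsequence, $\|d^{(k)}\|$ and $|\Delta_k|$ are bounded above and away from zero. By (10), $\lambda_k\to0$. Moreover,

$$\langle g^{(k)},d^{(k)}\rangle=\langle P_k^{-1}(\beta_ks^{(k)}-d^{(k)}),d^{(k)}\rangle=2\Delta_k+o(1).$$

The rejection of $\lambda_k/\delta$ implies

$$\langle g^{(k)},d^{(k)}\rangle+\frac{L+\gamma}{2\delta}\lambda_k\|d^{(k)}\|^2>\sigma\Delta_k.$$

Therefore $(2-\sigma)|\Delta_k|\le o(1)$ along the subsequence, a contradiction. □

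## 5 Sharpness of the results

In Theorem 14 and Proposition 17, the constants $\gamma,\sigma,\delta$ and the bounds of Definition 3 are arbitrary but fixed. We write $\alpha=\alpha_{\min}$.

### 5.1 The gap conditions

**Theorem 14** *Consider any of the cases (i)–(iii) of Theorem 6, with any prescribed $\theta\in(1/2,1)$ in case (ii). Let $\mathcal S$ be a set which violates the corresponding gap condition.*

*Then there is a function $f=f_0:\mathbb R^3\to\mathbb R$ which is bounded below, has a globally Lipschitz gradient and has the KL property required in that case, and for which some bounded run safeguarded on $\mathcal S$, with $\tau_k\equiv0$, does not converge. In case (iii), and in case (ii) with rational $\theta$, the function is semi-algebraic.*

We first show that a free iteration can make almost any move which lowers the merit function.

**Lemma 15** *Let $f_1=0$, $\langle g^{(k)},s^{(k)}\rangle\ne0$ and $\Phi(y,x^{(k)})<\Phi_k$. Then some choice in STEP 1 with $\tau_k=0$ gives $x^{(k+1)}=y$.*

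*Proof* Write $g=g^{(k)}$, $d=y-x^{(k)}$ and $z=\beta_ks^{(k)}-d$. By choosing $\beta_k$ of suitable sign and size, we can make $\langle g,z\rangle$ positive and arbitrarily large. Take $\alpha_k=1$ and, for $\varepsilon>0$, the BFGS update of $\varepsilon I$:

$$D_k=\frac{gg^T}{\langle g,z\rangle}+\varepsilon\Big(I-\frac{zz^T}{\|z\|^2}\Big).$$

This matrix is positive definite and $D_kz=g$. Hence $\hat y^{(k)}=x^{(k)}-z+\beta_ks^{(k)}=y$. Moreover,

$$2|\Delta_k|=\|d\|_{D_k}^2\le\frac{\langle g,d\rangle^2}{\langle g,z\rangle}+\varepsilon\|d\|^2$$

can be made arbitrarily small. Then $\lambda_k=1$ is accepted. □

Let $p\ge2$ and $Q=p^2-1$. We use functions of the form

$$f(u,v,w)=\frac\gamma2Q^2\chi(v)+\psi(w),\qquad\chi(v)=\begin{cases}-v^2,&|v|\le1,\\(|v|-2)^2-2,&|v|\ge1.\end{cases}\tag{14}$$

Here $\psi$ is even, convex and $C^1$, with $\psi(0)=0$. Its derivative is positive on $(0,\infty)$ and is $1/\alpha$-Lipschitz. Such an $f$ is bounded below and has a Lipschitz gradient.

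It is also a KL function. The first summand has exponent $1/2$; let $\xi_1$ be a corresponding function. The second satisfies (2) at $0$ with $\xi_2=(\psi|_{[0,\infty)})^{-1}$. If $f$ exceeds its value at a nearby stationary point by $t>0$, one of the two summands does so by at least $t/2$. Hence (2) holds for $f$ with $\xi(t)=2\xi_1(t/2)+2\xi_2(t/2)$. In particular, $f$ has exponent $\theta\ge1/2$ if $\psi(w)=c|w|^{1/(1-\theta)}$ near $0$.

**Proposition 16** *Suppose that a positive sequence satisfies $\bar w_{j+1}=\bar w_j-\alpha r_j$, where $r_j=\psi'(\bar w_j)$, for $j\ge1$. If $\sum_jp^{N_j}r_j=\infty$, then (14) admits a bounded, nonconvergent run safeguarded on $\mathcal S$, with $\tau_k\equiv0$.*

*Proof* We construct a run with

$$x^{(k_{j-1})}=(u_j,0,w_j),\qquad\bar w_j\le w_j\le\bar w_1,$$

starting from $u_1=0$ and $w_1=\bar w_1$.

At iteration $k=k_{j-1}$ take $\alpha_k=\alpha$, $\beta_k=0$, $D_k=I$ and $\tau_k=0$. By Lemma 5, the new point is $(u_j,0,w_{j+1})$, where

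$$w_{j+1}=w_j-\ell,\qquad c\,\psi'(w_j)\le\ell\le\alpha\psi'(w_j).$$

The map $w\mapsto w-\alpha\psi'(w)$ is nondecreasing. Hence $w_{j+1}\ge\bar w_{j+1}$ and $cr_j\le\ell\le\bar w_1$.

There follow $m=N_j-1$ free iterations. If $m=0$, put $U_j=0$ and $u_{j+1}=u_j$. Otherwise define

$$\eta=\min\{\tfrac12\ell p^{-m},\,p^{-2m}\},\qquad v_i=\eta\,(p^{2(m-i)}-1)\quad(1\le i\le m),\qquad U_j=\Big(\frac{\ell^2}2+(Q^2-1)v_1^2\Big)^{1/2}.$$

Then $1>v_1>\dots>v_m=0$. Let $u_{j+1}=u_j\pm U_j$, with a sign to be chosen. We claim that the free iterations can visit the points $(u_{j+1},v_i,w_{j+1})$, $i=1,\dots,m$, in this order.

After $i$ of these moves the merit value is $\psi(w_{j+1})+\frac\gamma2H_i$, where

$$H_0=\ell^2,\qquad H_1=U_j^2+v_1^2-Q^2v_1^2=\frac{\ell^2}2,$$

and, for $2\le i\le m$,

$$H_i=(v_{i-1}-v_i)^2-Q^2v_i^2=Q^2\eta^2\,(2p^{2(m-i)}-1).$$

When $m\ge2$ we have $H_2<2\eta^2p^{2m}\le\ell^2/2$. So the values $H_i$ are strictly decreasing.

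Before the first move, $\langle g^{(k)},s^{(k)}\rangle=-\ell\,\psi'(w_{j+1})\ne0$. After the $i$-th move, $1\le i<m$, this product equals $-\gamma Q^2v_i(v_i-v_{i-1})\neq0$, where $v_0=0$. Lemma 15 now proves the claim.

If $m=1$, then $U_j=\ell/\sqrt2$. If $m\ge2$, then

$$U_j\ge v_1\ge\frac12\eta p^{2m-2}=\frac1{2p^2}\min\{\tfrac12\ell p^m,1\}.$$

Thus $U_j\ge c\min\{p^{N_j}r_j,1\}$ whenever $N_j\ge2$. Since $\sum_jr_j\le\bar w_1/\alpha$, the indices with $N_j=1$ contribute a finite amount to $\sum_jp^{N_j}r_j$. It follows that $\sum_jU_j=\infty$. Also $U_j\le\bar w_1+Q$.

Use the plus sign until $u_j\ge1$, then the minus sign until $u_j\le0$, and repeat. The resulting run is bounded, and its first coordinate does not converge. □

*Proof of Theorem 14* In each case we choose $p$ and $\psi$ so that Proposition 16 applies.

(i) Since [G1] fails, there are $p\ge2$ and $m_1<m_2<\cdots$ such that $\sum_{j\le m_i}p^{N_j}\ge2^im_i$. Put

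$$r_j=\sum_{i:\,m_i\ge j}\frac{2^{-i}}{m_i},\qquad\bar w_j=\alpha\sum_{i\ge j}r_i.$$

The sequence $r_j$ is positive and nonincreasing, with $\sum_jr_j=1$. Exchanging the order of summation gives $\sum_jp^{N_j}r_j=\infty$.

Let $\psi'$ be odd, with $\psi'(\bar w_j)=r_j$, affine on each interval $[\bar w_{j+1},\bar w_j]$, and constant on $[\bar w_1,\infty)$. Its slopes $(r_j-r_{j+1})/(\alpha r_j)$ lie in $[0,1/\alpha]$, as required.

(ii), (iii) Let $\omega=\theta/(1-\theta)$, with $\theta=1/2$ in case (iii). Take $\bar w_1=1$ and

$$\psi'(w)=\frac{\min\{w,1\}^\omega}{2\omega\alpha}\qquad(w\ge0).$$

Then $f$ has exponent $\theta$, and it is semi-algebraic when $\theta$ is rational. We have $\bar w_{j+1}=\bar w_j-\bar w_j^\omega/(2\omega)\ge\bar w_j/2$.

In case (iii), $r_j=2^{-j}/\alpha$. Since [G3] fails, there is $\varepsilon>0$ with $N_j\ge\varepsilon j$ infinitely often. We choose $p\ge2$ with $p^\varepsilon\ge2$.

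In case (ii), the mean value theorem gives

$$\bar w_{j+1}^{1-\omega}-\bar w_j^{1-\omega}\le(\omega-1)\bar w_{j+1}^{-\omega}(\bar w_j-\bar w_{j+1})\le2^\omega.$$

Hence $r_j\ge cj^{-\omega/(\omega-1)}$. Since [G2] fails, there is $\varepsilon>0$ with $N_j\ge\varepsilon\log j$ infinitely often. We choose $p\ge2$ with $\varepsilon\log p\ge\omega/(\omega-1)$.

In both cases $p^{N_j}r_j$ does not tend to zero. □

### 5.2 The growth of the inertial parameter

**Proposition 17** *Let $B_k\ge0$ satisfy $\sum_k(1+B_k)^{-1}<\infty$. There is a convex, coercive, semi-algebraic function $f:\mathbb R\to\mathbb R$ with Lipschitz derivative, and a run as in Theorem 11 with $0\le\beta_k\le B_k$, which converges to a nonstationary point.*

*Proof* We take $\alpha_k=\alpha$, $D_k=1$ and $\tau_k=0$. Put

$$A=\frac{2\alpha}\sigma\Big(\frac1\delta+\gamma\alpha\Big),\qquad T_k=2A\sum_{i=0}^k\frac{2^{i-k}}{1+B_i}.$$

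Then $\sum_kT_k<\infty$ and $T_{k+1}\ge T_k/2$. Also $A/T_k\le B_k$ whenever $B_k\ge1$.

On the function $x\mapsto-x$, iterations with $\beta_k=0$ move to the right. By Lemma 5, their lengths lie in $[c_0,\alpha]$ for some $c_0>0$. Choose $K\ge1$ such that $\sum_{k\ge K}T_k\le\alpha$ and

$$B_k\ge1,\qquad T_k\le c_0,\qquad\gamma T_k\le\tfrac12\qquad\text{for }k\ge K.$$

Perform $K$ such iterations from $0$, set $X=x^{(K)}+\alpha$, and define

$$f(x)=-x+\frac6\alpha\big((x-X)^+\big)^2.$$

The first $K$ iterations are the same for $f$, because all their trial points are at most $X$.

We maintain the following properties, which hold for $k=K$:

$$\delta T_k\le s^{(k)}\le\alpha,\qquad X-\alpha\le x^{(k)}\le X-\sum_{i>k}T_i.$$

With $T=T_{k+1}$, choose

$$d=\frac{2\alpha}\sigma\Big(1+\frac\gamma2\Big(\frac{\ell_k^2}T-T\Big)\Big)\ge\frac32\alpha,\qquad\beta_k=\frac{d-\alpha}{\ell_k}.$$

Then $d^{(k)}=d$ and $\Delta_k=-d^2/(2\alpha)$. Moreover,

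$$0<\beta_k\le\frac{2\alpha}\sigma\Big(\frac1{\ell_k}+\frac{\gamma\ell_k}{2T}\Big)\le\frac A{T_k}\le B_k.$$

Since $x^{(k)}+d-X\ge d/3$, we have $f(x^{(k)}+d)\ge f(x^{(k)})$. As $d>\ell_k$, it follows that $\Phi(\tilde y^{(k)},x^{(k)})>\Phi_k$. So the full step neither passes the test nor is selected.

For $t=\lambda d$ we compute

$$\Phi(x^{(k)}+t,x^{(k)})-\Phi_k-\sigma\lambda\Delta_k\ge\frac\gamma2(t-T)\Big(t+\frac{\ell_k^2}T\Big),$$

with equality if $t\le T$. Thus the test is passed exactly when $t\le T$. Since $d>T$, we get $\delta T<s^{(k+1)}\le T$, which completes the induction.

The iterates increase to a limit $x^*\le X$, where $f'(x^*)=-1$. □

Finally, the finite length statement of Theorem 11 does not extend to composite problems.

**Example 18** Let $f_0=0$ and $f_1=\|\cdot\|_1$ on $\mathbb R^2$. Take $\alpha_k=\gamma=1$, $D_k=I$ and $\tau_k=0$. Then $\tilde y^{(k)}$ is the soft thresholding of $x^{(k)}+\beta_ks^{(k)}$ at level $1$, and

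$$\Phi(\tilde y^{(k)},x^{(k)})-\Phi_k=\Delta_k+\beta_k\langle s^{(k)},d^{(k)}\rangle-\tfrac12\ell_k^2.$$

So $\lambda_k=1$ whenever $\beta_k\langle s^{(k)},d^{(k)}\rangle\le\ell_k^2/2$.

Let $\rho_k=1/(2k)$ and $x^{(0)}=(1,3/2)$. Choose $\beta_0=0$, $\beta_1=5/4$, and $\beta_k=(1+\rho_{k+1})/\rho_{k-1}\le2k-1$ for $k\ge2$. The first two iterations pass the above test and give $x^{(1)}=(0,\rho_1)$ and $x^{(2)}=(-\rho_2,0)$.

Suppose that, up to a rotation by a multiple of $\pi/2$, we have $x^{(k-1)}=(0,-\rho_{k-1})$ and $x^{(k)}=(\rho_k,0)$, where $k\ge2$. Since $(1+\beta_k)\rho_k\le1$, we get $\tilde y^{(k)}=(0,\rho_{k+1})$. Moreover,

$$\beta_k\langle s^{(k)},d^{(k)}\rangle=\frac{\beta_k\rho_k^2}{k^2-1}\le\rho_k^2\le\frac{\ell_k^2}2.$$

Hence $x^{(k+1)}=\tilde y^{(k)}$, and the pattern repeats. The iterates spiral to the minimizer along a path of length at least $\sum_k\rho_k=\infty$, although $0\le\beta_k\le2k$.

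## 6 Conclusions and future work

For bounded runs on KL problems, the parameter bounds of Phila need to hold only on a set of iterations, and we have characterized the admissible sets for three classes of objectives. In the smooth case with exact steps, and with steplengths and metrics in compact sets, finite length requires only $\beta_k\ge0$.

The runs in Theorem 14 use negative inertial parameters at some free iterations. We have not determined the exact gap conditions when those iterations are required to have both $\beta_k\ge0$ and $\tau_k=0$. It also remains to test numerically whether less frequent truncation improves the performance of the method.

## References

1. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. **116**, 5–16 (2009)
2. Attouch, H., Bolte, J., Redont, P., Soubeyran, A.: Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality. Math. Oper. Res. **35**, 438–457 (2010)
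3. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. **137**, 91–129 (2013)
4. Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. **146**, 459–494 (2014)
5. Bonettini, S., Loris, I., Porta, F., Prato, M.: Variable metric inexact line-search based methods for nonsmooth optimization. SIAM J. Optim. **26**, 891–921 (2016)
6. Bonettini, S., Ochs, P., Prato, M., Rebegoldi, S.: An abstract convergence framework with application to inertial inexact forward-backward methods. Comput. Optim. Appl. **84**, 319–362 (2023)
7. Bonettini, S., Prato, M., Rebegoldi, S.: A new proximal heavy ball inexact line-search algorithm. Comput. Optim. Appl. (2024)
8. Frankel, P., Garrigos, G., Peypouquet, J.: Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates. J. Optim. Theory Appl. **165**, 874–900 (2015)
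9. Gilbert, J.C., Nocedal, J.: Global convergence properties of conjugate gradient methods for optimization. SIAM J. Optim. **2**, 21–42 (1992)
10. Jia, X., Kanzow, C., Mehlitz, P.: Convergence analysis of the proximal gradient method in the presence of the Kurdyka–Łojasiewicz property without global Lipschitz assumptions. SIAM J. Optim. **33**, 3038–3056 (2023)
11. Josz, C., Lai, L., Li, X.: Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients. arXiv:2307.03331 (2023)
12. Luenberger, D.G., Ye, Y.: Linear and Nonlinear Programming, 3rd edn. Springer, New York (2008)
13. Ochs, P.: Unifying abstract inexact convergence theorems and block coordinate variable metric iPiano. SIAM J. Optim. **29**, 541–570 (2019)
14. Ochs, P., Chen, Y., Brox, T., Pock, T.: iPiano: inertial proximal algorithm for non-convex optimization. SIAM J. Imaging Sci. **7**, 1388–1419 (2014)
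15. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. **4**, 1–17 (1964)
16. Porta, F., Rebegoldi, S., Sebastiani, A.: Block-coordinate Plug-And-Play methods with Armijo-like line-search for image restoration. arXiv:2603.01734 (2026)
17. Qiu, J., Ma, B., Li, X., Milzarek, A.: A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273 (2024)
18. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
19. vom Dahl, S., De Marchi, A., Kanzow, C.: Proximal limited-memory quasi-Newton methods for nonsmooth nonconvex optimization. arXiv:2605.11627 (2026)
20. Zangwill, W.I.: Nonlinear Programming: A Unified Approach. Prentice-Hall, Englewood Cliffs (1969)
21. Zhou, Y., Wang, Z., Ji, K., Liang, Y., Tarokh, V.: Proximal gradient algorithm with momentum and flexible parameter restart for nonconvex optimization. arXiv:2002.11582 (2020)
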